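# Bounds for Privacy-Utility Trade-off with a Limited Output Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of output symbols needed by a privacy mechanism is studied. The mechanism observes the private data $X$ and the useful data $Y$, and mutual information measures both utility and leakage. The cardinality bounds in the Functional Representation Lemma and its extensions grow with $|\mathcal X|$. Here $|\mathcal Y|=k$ is fixed and $\mathcal X$ is an arbitrary finite set. It is shown that, up to logarithmic factors, a restriction to $N$ symbols costs at most $N^{-k/(k-1)}$ in utility at every leakage level $\epsilon$, and that this exponent is optimal under perfect privacy. For sources with $\mathbb E[1/P_{Y|X}(y|X)]$ below a sufficiently large constant, and for $\epsilon$ below a constant, the worst-case cost is $\min\{N^{-k/(k-1)},N^{-2}\epsilon^{-1/2}\}$, again up to logarithmic factors. For $k\ge5$ the moment condition cannot be dropped. Finally, if $Y$ must be a function of $X$ and the output, the least leakage achievable with $N$ symbols is of order $(1-1/k)^N$ in the worst case.

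## I. Introduction

Throughout this paper, the random variable (RV) $X$ is the private data, $Y$ is the useful data and $U$ is the disclosed data. An agent who observes $X$ and $Y$ chooses $U$ to make the utility $I(Y;U)$ large while keeping the leakage $I(X;U)$ at most $\epsilon$. We add the requirement that $U$ takes at most $N$ values, as happens when it is a category or a message of fixed length. We ask how much utility this costs when $Y$ takes $k$ values and $X$, which may be a whole record, takes arbitrarily many.

The trade-off without this requirement is well studied. In [2], perfect privacy is treated for an agent who sees only $Y$. In [3], the Functional Representation Lemma (FRL) is used to design mechanisms that also see $X$. In [4], the Strong Functional Representation Lemma is proved with $|\mathcal X|(k-1)+2$ symbols. Its refinements in [7], [8] determine the utility under perfect privacy within an additive constant. In [9], the sources for which that utility equals $H(Y|X)$ are characterized.

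Our starting point is [1], continued in [5], [6], where both lemmas are extended to non-zero leakage. The extension multiplies their cardinality bounds by $|\mathcal X|+1$. This leaves open whether a good mechanism needs an alphabet that grows with $|\mathcal X|$, and whether leakage increases or decreases the number of symbols needed.

The closest earlier results concern other problems. In [10], it is shown that merging the outputs of a channel with $k$ inputs into $N$ symbols costs $O(N^{-2/(k-1)})$ in mutual information. By [11], no post-processing does better in general. Merging does not increase leakage, so this gives a bound for our problem, and it is the best one we know in the literature. In [12], functional representations are built from geometric weights. Truncating them gives approximate representations with $O(k\log(1/\epsilon))$ symbols, without regard to optimal utility.

In the present work, we prove the following for fixed $k$. The first two statements hold up to powers of $\log N$.

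- The cost is at most $N^{-k/(k-1)}$ for all sources and all $\epsilon$, with a matching lower bound at $\epsilon=0$. This improves the exponent of merging for every $k\ge3$.
- Under a moment condition on $P_{Y|X}$, and for $\epsilon\le1/(576k)$, the worst-case cost is $\min\{N^{-k/(k-1)},N^{-2}\epsilon^{-1/2}\}$. For such sources a fixed positive leakage removes $k$ from the exponent.
- The least leakage of a functional representation with $N$ symbols is $\Theta((1-1/k)^N)$ in the worst case.

## II. System Model and Problem Formulation

Let $\mathcal Y=\{0,1,\dots,d\}$ with $k=d+1\ge2$. Let $\mathcal X$ be finite with $P_X(x)>0$, and write $\nu_x=P_{Y|X=x}$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. We compare the privacy-utility function of [1] with its restricted version:

$$h_\epsilon=\sup_{P_{U|X,Y}:\ I(X;U)\le\epsilon}I(Y;U),\qquad h_{\epsilon,N}=\max_{P_{U|X,Y}:\ I(X;U)\le\epsilon,\ |\mathcal U|\le N}I(Y;U).$$

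By the support lemma, it suffices to consider finite-valued $U$. The cost of the restriction is

$$\Delta_{\epsilon,N}(P_{XY})=h_\epsilon-h_{\epsilon,N}.$$

We assume $N\ge k$. We also assume $0\le\epsilon\le\log k$, since for larger $\epsilon$ the choice $U=Y$ is feasible. One of our bounds involves

$$B=\max_y\ \mathbb E\left[\frac1{\nu_X(y)}\right]\in[1,\infty].$$

In particular, $B\le1/p$ if all entries of $P_{Y|X}$ are at least $p$.

*Remark 1.* The question is specific to an agent who observes $X$. Under the Markov chain $X-Y-U$, which defines the function $g_\epsilon$ of [1], the support lemma shows that $k+1$ symbols attain the optimum.

## III. Main Results

We begin with two known results, which serve only for comparison.

**Lemma 1** (Extended FRL [1, Lemma 3]). *For $0\le\epsilon<I(X;Y)$ there is a RV $U$ with $I(X;U)=\epsilon$, $H(Y|X,U)=0$ and $|\mathcal U|\le[|\mathcal X|(k-1)+1][|\mathcal X|+1]$.*

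**Lemma 2** ([10, Theorem 1]). *For $N\ge2k$, every finite-valued $U$ can be post-processed into a RV $U'$ with at most $N$ values and $I(Y;U)-I(Y;U')\le CN^{-2/(k-1)}$.*

To improve on Lemma 2, we keep a few posteriors of a given mechanism and change their weights. For $\lambda\ge0$ let

$$J_\lambda(U)=H(Y|U)+\lambda I(X;U).$$

Let $J^*_\lambda$ be its infimum over all mechanisms, and $J^*_{\lambda,N}$ its minimum over those with at most $N$ symbols.

Fix $\lambda\ge1$, and let $\mu$ be a finitely supported probability measure on the distributions $q$ on $\mathcal Y$. Let $K_\mu$ be the set of vectors $z$ of the form

$$z(y)=\sum_q\mu(q)\,q_y^{1/\lambda}\,t(y|q),\qquad t\ge0,\quad\sum_yt(y|q)\le1.\tag{1}$$

This is a Minkowski sum of simplices, known as a max-zonoid [15]. Its support function at $v\in\mathbb R^k$ is $W_\mu(v^+)$, where

$$W_\mu(v)=\sum_q\mu(q)\max_y v_yq_y^{1/\lambda}.$$

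With $D(\nu\|z)=\sum_y\nu(y)\log(\nu(y)/z(y))$, define

$$R(\mu)=\lambda\,\mathbb E\Big[\min_{z\in K_\mu}D(\nu_X\|z)\Big].$$

The inner minimization is the one that defines the entropy of a convex corner [14]. For $\alpha>0$, the inequality $W_{\hat\mu}\ge\alpha W_\mu$ implies $K_{\hat\mu}\supseteq\alpha K_\mu$. Hence

$$W_{\hat\mu}\ge\alpha W_\mu\text{ on }\mathbb R_+^k\quad\Longrightarrow\quad R(\hat\mu)\le R(\mu)-\lambda\log\alpha.\tag{2}$$

**Lemma 3.** *Let $\lambda\ge1$.*

*(i) If $\mu$ is the law of the posterior $q^U=P_{Y|U}(\cdot|U)$, there are $z_x\in K_\mu$ with $J_\lambda(U)\ge\lambda\mathbb E[D(\nu_X\|z_X)]\ge R(\mu)$. This also holds for $X$ with values in $\mathbb R^k$.*

*(ii) If $\mu$ has at most $N$ atoms, then $J^*_{\lambda,N}\le R(\mu)$.*

*Proof.* For (i), we have

$$J_\lambda(U)=\lambda\,\mathbb E\log\frac{P(U,Y|X)}{P_U(U)\,(q^U_Y)^{1/\lambda}\,P(Y|U,X)}.$$

Apply the log-sum inequality over $u$ for each $(x,y)$. This gives the claim with $z_x(y)=\sum_uP_U(u)(q^u_y)^{1/\lambda}P(y|u,x)$, which has the form (1).

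For (ii), assume $R(\mu)<\infty$. Let $z_x$ be a minimizer and $t_x$ its kernel in (1). Given $(x,y)$, disclose $U=q$ with probability $\mu(q)q_y^{1/\lambda}t_x(y|q)/z_x(y)$. Gibbs' inequality gives

$$
\begin{aligned}
J_\lambda(U)&\le\mathbb E\Big[-\log U_Y+\lambda\log\frac{P(U,Y|X)}{\mu(U)P(Y|U,X)}\Big]\\
&\le\lambda\,\mathbb E\log\frac{P(U,Y|X)}{\mu(U)\,U_Y^{1/\lambda}\,t_X(Y|U)}=\lambda\,\mathbb E\log\frac{\nu_X(Y)}{z_X(Y)}=R(\mu).\qquad\blacksquare
\end{aligned}
$$

Given real functions $\xi_1,\dots,\xi_r$ on a finite set $\Omega$, an *orthant* is a set defined by one condition $\xi_i\le t_i$ or $\xi_i<t_i$ for each $i$. The next lemma uses the range tree decomposition [16] and is a form of the known discrepancy bounds for orthants [17]. We state it through linear constraints so that further constraints can be added later.

**Lemma 4.** *Let $\sigma$ be a strictly positive measure on $\Omega$ and let $j\ge0$ be an integer. There is a linear space $V$ of functions on $\Omega$, containing the constants and of dimension at most $2^j(j+1)^r$, with the following property. If a measure $\hat\sigma\ge0$ has the same integrals as $\sigma$ on $V$, then every orthant $O$ satisfies*

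$$|\hat\sigma(O)-\sigma(O)|\le(j+1)^r2^{-j}\sigma(\Omega).$$

*Proof.* It suffices to find $V$ such that every orthant has $f_-,f_+\in V$ with $f_-\le1_O\le f_+$ and $\int(f_+-f_-)\,d\sigma\le(j+1)^r2^{-j}\sigma(\Omega)$. We use induction on $r$. For $r=0$, take the constants.

For $r\ge1$, sort $\Omega$ by $\xi_r$. Represent its points by consecutive intervals $I_\omega\subset[0,1)$ of length $\sigma(\omega)/\sigma(\Omega)$. For a dyadic interval $T$ of length $2^{-i}$, $0\le i\le j$, put $g_T(\omega)=|I_\omega\cap T|/|I_\omega|$.

The measure $g_T\sigma$ has mass $2^{-i}\sigma(\Omega)$. On its support, apply the induction hypothesis with $(r-1,j-i)$ to obtain $V_T$. Let $V$ be the sum of the spaces $g_TV_T$. Then

$$\dim V\le\sum_{i=0}^j2^i\,2^{j-i}(j+1)^{r-1}=2^j(j+1)^r.$$

The condition on $\xi_r$ selects an interval $[0,p)$. If $p=1$, use the pair of functions given by $T=[0,1)$. Otherwise $[0,p)$ consists of at most $j$ disjoint dyadic intervals $T$ and part of one further interval $T_0$ of length $2^{-j}$. Let $f^T_\pm\in V_T$ enclose the set defined by the first $r-1$ conditions, and put

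$$f_-=\sum_Tg_Tf^T_-,\qquad f_+=\sum_Tg_Tf^T_++g_{T_0}.$$

Each of the at most $j+1$ intervals contributes at most $(j+1)^{r-1}2^{-j}\sigma(\Omega)$ to the integral of $f_+-f_-$. ∎

The next lemma is the main step for the upper bounds.

**Lemma 5.** *For all $\lambda\ge0$ and all $N$ larger than a constant depending on $k$,*

$$J^*_{\lambda,N}-J^*_\lambda\le C(\log N)^{4k+1}N^{-k/(k-1)}.\tag{3}$$

*If $B<\infty$, then also*

$$J^*_{\lambda,N}-J^*_\lambda\le C\lambda B(\log N)^{8k+1}N^{-2}.\tag{4}$$

*Proof.* For $\lambda\le1$ the choice $U=Y$ is optimal, since $J_\lambda(U)\ge\lambda(H(Y|U)+I(X;U))\ge\lambda I(X;Y)$. So let $\lambda\ge1$.

Take any mechanism $U$ and replace each posterior $q$ by $(1-kN^{-3})q+N^{-3}\mathbf 1$. Let $\mu$ be the resulting law and $\Omega$ its support. By Lemma 3(i) and (2), $R(\mu)\le J_\lambda(U)+2kN^{-3}$. By Lemma 3(ii), it remains to find $\hat\mu$ with at most $N$ atoms for which $R(\hat\mu)-R(\mu)$ obeys the stated bound.

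We use Carathéodory's theorem in the following form: given $n$ linear functionals, some measure $\hat\mu\ge0$ on $\Omega$ with at most $n$ atoms agrees with $\mu$ on all of them. Let $j$ be the largest integer with $k2^j(j+1)^{2k}\le N/2$. Then

$$\gamma:=(j+1)^{2k}2^{-j}\le C(\log N)^{4k}/N.$$

*Proof of (3).* Put $L=3\log N$ and define $s$ by $2L/s+2=(N/2)^{1/d}$, so that $s\le CN^{-1/d}\log N$. Partition $\Omega$ into cells according to the integers $\lfloor s^{-1}\log(q_y/q_0)\rfloor$, $1\le y\le d$. Since $|\log(q_y/q_0)|\le L$, there are at most $N/2$ cells.

Let $b_y(q)$ be the minimum of $\log q'_y$ over the cell of $q$. Within a cell each $\log(q_y/q_0)$ varies by at most $s$, and hence so does $\log q_0$. Thus $0\le\log q_y-b_y(q)\le2s$.

For each $y$, apply Lemma 4 to $\sigma_y=e^{b_y/\lambda}\mu$ and the $2k-1$ functions

$$b_{y'}-b_y\quad(y'\ne y),\qquad\log q_{y'}-b_y\quad(y'\in\mathcal Y),$$

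and call the resulting space $V_y$. Choose $\hat\mu$ with at most $N$ atoms that preserves the mass of every cell and the integrals of all functions in $e^{b_y/\lambda}V_y$, for every $y$. Then $\hat\mu$ is a probability measure.

Fix $v$ with positive entries, and put

$$A(q)=\max_y(\lambda\log v_y+\log q_y),\qquad A_0(q)=\max_y(\lambda\log v_y+b_y(q)).$$

Then $W_\mu(v)=\int e^{A/\lambda}d\mu$. Since $0\le A-A_0\le2s$,

$$e^{A/\lambda}=e^{(A_0+2s)/\lambda}-\frac1\lambda\int_0^{2s}e^{\tau/\lambda}\,e^{A_0/\lambda}\,1\{A\le A_0+\tau\}\,d\tau.\tag{5}$$

The first term is constant on cells, so its integral is preserved. For the second term, let $O_y$ be the set on which $y$ is the smallest index attaining $A_0$ and $A\le A_0+\tau$. This is an orthant for the functions listed above, and

$$e^{A_0/\lambda}1\{A\le A_0+\tau\}=\sum_yv_ye^{b_y/\lambda}1_{O_y}.$$

By (5) and Lemma 4,

$$|W_{\hat\mu}(v)-W_\mu(v)|\le(e^{2s/\lambda}-1)\,\gamma\sum_yv_y\sigma_y(\Omega)\overset{(a)}{\le}\frac{4k\gamma s}{\lambda}W_\mu(v),$$

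where (a) uses $v_y\sigma_y(\Omega)\le W_\mu(v)$ and $s\le1/2$. By continuity this holds on all of $\mathbb R_+^k$. For large $N$, (2) now gives $R(\hat\mu)-R(\mu)\le8k\gamma s$. Since $1+1/d=k/(k-1)$, this proves (3).

*Proof of (4).* Now all $\nu_x(y)$ are positive. Let $z_x$ minimize $D(\nu_x\|\cdot)$ on $K_\mu$, and let $Z_y=\int q_y^{1/\lambda}d\mu$. With $\mathbf e_y$ the unit vector, $Z_y\mathbf e_y\in K_\mu$. The derivative of $D(\nu_x\|\cdot)$ at $z_x$ towards this point is $1-\nu_x(y)Z_y/z_x(y)$, and it is nonnegative. Therefore

$$\nu_x(y)Z_y\le z_x(y)\le Z_y.\tag{6}$$

A vertex of the Minkowski sum $K_\mu$ is the sum of the unique maximizers, in the summands, of one linear functional $v$. It therefore has the form (1), with $t(y|q)=1$ exactly when $v_yq_y^{1/\lambda}$ is positive and exceeds every other $v_{y'}q_{y'}^{1/\lambda}$, and $t(y|q)=0$ otherwise. This set of $q$ is an orthant for the functions $q_{y'}/q_y$, $y'\ne y$. Hence $z_x$ has a kernel $t_x$ in which each $t_x(y|\cdot)$ is a convex combination of indicators of such orthants.

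For each $y$, apply Lemma 4 to $q_y^{1/\lambda}\mu$ and these functions to obtain $V_y$. For a measure $\hat\mu$, define $\hat z_x$ by (1) with $\hat\mu$ and $t_x$, and put $r_x(y)=\hat z_x(y)/z_x(y)$. Choose $\hat\mu$ to preserve the total mass, the integrals on every $q_y^{1/\lambda}V_y$, and one further linear functional:

$$\mathbb E[r_X(Y)]=1.\tag{7}$$

This needs at most $N/2+2$ atoms, and it preserves each $Z_y$. By Lemma 4 and (6), $|r_x(y)-1|\le\gamma/\nu_x(y)$. Consequently

$$\mathbb E[(r_X(Y)-1)^2]\le kB\gamma^2.\tag{8}$$

Let $\eta=N^{-2}$. The point $\tilde z_x=(1-\eta)\hat z_x+\eta Z/k$ belongs to $K_{\hat\mu}$, and by (6),

$$\tilde z_x(y)/z_x(y)\ge(1-\eta)\max\{r_x(y),\eta/k\}.$$

For every $r\ge0$ we have

$$-\log\max\{r,\eta/k\}\le1-r+4\log(k/\eta)(r-1)^2.$$

For $r\ge1/2$ this follows from $-\log r\le1-r+(r-1)^2$, and for $r<1/2$ from $4(r-1)^2\ge1$. Using (7) and (8), we obtain

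$$R(\hat\mu)-R(\mu)\le\lambda\,\mathbb E\log\frac{z_X(Y)}{\tilde z_X(Y)}\le\lambda\big(2\eta+4kB\gamma^2\log(k/\eta)\big),$$

which proves (4). ∎

Before stating the first theorem, we bound the gain from leakage uniformly in $|\mathcal X|$.

**Lemma 6.** *For $0<\eta\le1/2$, we have $h_\epsilon-h_0\le2\eta+\sqrt\epsilon\,\log(k/\eta)$.*

*Proof.* Let $I(X;U)\le\epsilon$. Multiply $P(u,y|x)$ by $\min\{1,P_U(u)/P(u|x)\}$. This removes mass $t_x$, the total variation distance between $P_{U|X=x}$ and $P_U$. Restore the marginals to $P_U$ and $\nu_x$ by adding the product of the two deficits divided by $t_x$.

The result is a mechanism $U'$ independent of $X$, and $\mathbb E[t_X]\le\sqrt\epsilon$ by Pinsker's inequality. With $\bar q^u=(1-\eta)q^u+\eta\mathbf 1/k$, we have $0\le-\log\bar q^u_y\le\log(k/\eta)$. Therefore

$$H(Y|U')\le\mathbb E[-\log\bar q^{U'}_Y]\le H(Y|U)-\log(1-\eta)+\sqrt\epsilon\,\log(k/\eta).\qquad\blacksquare$$

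**Theorem 1.** *For every $P_{XY}$, every $N\ge k$ and $0\le\epsilon\le\log k$,*

$$\Delta_{\epsilon,N}\le C(\log N)^{4k+1}N^{-k/(k-1)}.\tag{9}$$

*If $\epsilon>0$ and $B<\infty$, then also*

$$\Delta_{\epsilon,N}\le CB\,\frac{(\log N)^{8k+2}}{N^2\sqrt\epsilon}.\tag{10}$$

*Proof.* Since $\Delta_{\epsilon,N}\le\log k$, we may assume that $N$ is large. Let $n=\lfloor N/3\rfloor$. We claim that $\Delta_{\epsilon,N}\le\delta$ whenever

$$J^*_{\lambda,n}\le H(Y)-h_\epsilon+\lambda\epsilon+\delta\quad\text{for all }\lambda\ge0.\tag{11}$$

The pairs $(I(X;U),H(Y|U))$ with $|\mathcal U|\le n$ form a compact set. Each point of its convex hull is achieved with at most $N$ symbols, by choosing among three mechanisms at random and disclosing the choice.

Suppose that the hull misses $(-\infty,\epsilon]\times(-\infty,H(Y)-h_\epsilon+\delta]$. Then a linear functional with nonnegative coefficients strictly separates the two sets. Its second coefficient is positive, because a constant $U$ has zero leakage. This contradicts (11) and proves the claim.

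Since $J^*_\lambda\le H(Y)-h_\epsilon+\lambda\epsilon$, the bound (3) gives (9).

For (10), write (4) as $J^*_{\lambda,n}\le J^*_\lambda+\lambda\delta_0$, where $\delta_0=CB(\log N)^{8k+1}N^{-2}$ and $C\ge1$. If $\epsilon<\delta_0$, then $\delta_0\log N/\sqrt\epsilon\ge(\log N)^{4k+1}/N$, so (10) follows from (9).

If $\epsilon\ge\delta_0$, Lemma 6 with $\eta=1/N$ gives $\omega:=h_\epsilon-h_0\le C\sqrt\epsilon\log N$. Using also $J^*_\lambda\le H(Y)-h_0$, we get

$$J^*_{\lambda,n}-\big(H(Y)-h_\epsilon+\lambda\epsilon\big)\le\lambda\delta_0+\min\{0,\omega-\lambda\epsilon\}\le\frac{\delta_0\omega}{\epsilon}.$$

The claim now gives (10). ∎

We next construct sources for the lower bounds. They are built from the exponential races that underlie the functional representation of [4]. Here the races generate the private data, and the mechanism is prescribed in advance. We first let $X$ be continuous and quantize it later.

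Let $\lambda\ge4$, and let $E_0,\dots,E_d$ be independent standard exponential RVs. Let $\pi$ be the law of the vector $v$ with

$$v_y=E_y^{-1/\lambda}/\Gamma(1-1/\lambda).$$

For every distribution $q$, the minimum of $E_y/q_y$ is standard exponential. It is independent of the minimizing index, whose law is $q$. Thus $\max_yv_yq_y^{1/\lambda}$ has mean one, and

$$\int W_{\hat\mu}\,d\pi=1\quad\text{for every probability measure }\hat\mu.\tag{12}$$

Given $\mu$, draw $U^*\sim\mu$. Given $U^*=q$, draw $X$ with density $\max_yv_yq_y^{1/\lambda}$ with respect to $\pi$, and let $Y$ be the maximizing index. Then $P_{Y|U^*=q}=q$ and $dP_X=W_\mu\,d\pi$. Moreover,

$$\nu_v(y)=\frac{v_yz_v(y)}{W_\mu(v)},\qquad z_v(y)=\sum_q\mu(q)q_y^{1/\lambda}\,1\{y=\arg\max_{y'}v_{y'}q_{y'}^{1/\lambda}\},$$

and

$$J_\lambda(U^*)=\lambda\,\mathbb E\log\frac{X_Y}{W_\mu(X)}=\lambda\,\mathbb E[D(\nu_X\|z_X)].\tag{13}$$

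For $1\le y\le d$, put $\theta_y=\lambda\log(v_0/v_y)=\log(E_y/E_0)$. For $q_0>0$, put $\xi_y(q)=\log(q_y/q_0)\in[-\infty,\infty)$. Almost everywhere, $z_v(0)$ equals the distribution function

$$F(\theta)=\sum_{q:\,q_0>0}\mu(q)q_0^{1/\lambda}\,1\{\xi(q)\le\theta\}.$$

We choose $\mu$ as follows. Let $s=1/m$ for a positive integer $m$. Let $\mathcal G\subseteq\{s,2s,\dots,1\}^d$ have $M$ points, and let $\mathcal Y_0\subseteq\mathcal Y$ have at least two elements. Put mass $1/(2M)$ on each $q$ with $\xi(q)\in\mathcal G$. Spread the remaining mass $1/2$ evenly over the $\mathbf e_y$ with $y\in\mathcal Y_0$. For $w\in\mathcal G$, we call $w+(-s/2,s/2]^d$ the *box* of $w$.

**Lemma 7.** *Let $M\ge2N$, and let $\zeta\ge1/M$ be an upper bound for $F$ at the corners of all boxes. For this source, every mechanism $U$ with at most $N$ symbols satisfies*

$$J_\lambda(U)-J_\lambda(U^*)\ge c\,Ms^d\min\Big\{\frac{\lambda}{\zeta M^2},\frac sM\Big\}.\tag{14}$$

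*Proof.* Let $\hat\mu$ be the posterior law of $U$, and define $\hat F$ from $\hat\mu$ as above. Let $\hat z_v\in K_{\hat\mu}$ be given by Lemma 3(i). Put

$$G(v)=W_{\hat\mu}(v)-\langle v,\hat z_v\rangle\ge0,\qquad\kappa(a,b)=a\log\frac ab-a+b\ge\frac{(a-b)^2}{2\max\{a,b\}}.$$

By (13),

$$
\begin{aligned}
J_\lambda(U)-J_\lambda(U^*)&\ge\lambda\int\sum_yv_yz_v(y)\log\frac{z_v(y)}{\hat z_v(y)}\,d\pi\\
&\overset{(a)}{=}\lambda\int\Big[\sum_yv_y\kappa(z_v(y),\hat z_v(y))+G(v)\Big]d\pi,
\end{aligned}\tag{15}
$$

where (a) follows from $\langle v,z_v\rangle=W_\mu(v)$ and (12).

We first show that $G$ ties $\hat z_v(0)$ to $\hat F$. Let $t$ be a kernel of $\hat z_v$, let $a_y=v_yq_y^{1/\lambda}$, and let $\tau=s/4$. Then $G$ is the $\hat\mu$-average of $\max_ya_y-\sum_yt(y|q)a_y\ge0$. For $q_0>0$ we have $a_y=a_0e^{(\xi_y-\theta_y)/\lambda}$, so this quantity is at least

- $(1-t(0|q))\,a_0(1-e^{-\tau/\lambda})$ if $\xi(q)\le\theta-\tau\mathbf 1$;
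- $t(0|q)\,a_0(e^{\tau/\lambda}-1)$ if $\xi(q)\not\le\theta+\tau\mathbf 1$.

In both cases the last factor is at least $\tau/(2\lambda)$. Summing over $q$ gives

$$\hat F(\theta-\tau\mathbf 1)-\frac{8\lambda G}{sv_0}\le\hat z_v(0)\le\hat F(\theta+\tau\mathbf 1)+\frac{8\lambda G}{sv_0}.\tag{16}$$

Next we find many points at which $\hat F$ differs from $F$. The boxes are disjoint, so at least $M/2$ of them contain no point $\xi(q)$ with $\hat\mu(q)>0$. For such a box, the alternating sum of $F-\hat F$ over the $2^d$ corners equals $q_0^{1/\lambda}/(2M)$, where $\xi(q)$ is its center. Since $q_0\ge1/(ek)$, some corner $p$ satisfies

$$|F(p)-\hat F(p)|\ge\rho:=\frac1{2^{d+1}ekM}.$$

Each corner belongs to at most $2^d$ boxes, so there are at least $M/2^{d+1}$ such corners.

Fix one of them. The function $F$ is constant on $p+(-s/2,s/2)^d$. Consider $\theta\in p+(s/4,s/2)^d$ if $\hat F(p)>F(p)$, and $\theta\in p-(s/4,s/2)^d$ otherwise. By (16) and the monotonicity of $\hat F$,

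$$|\hat z_v(0)-z_v(0)|+\frac{8\lambda G}{sv_0}\ge\rho.$$

One of the two terms is at least $\rho/2$. Since $z_v(0)\le\zeta$ and $\rho\le\zeta$, it follows that

$$\lambda\big[v_0\kappa(z_v(0),\hat z_v(0))+G(v)\big]\ge\frac{v_0}{16}\min\Big\{\frac{\lambda\rho^2}{\zeta},\rho s\Big\}.$$

These cubes of values of $\theta$ are disjoint, lie in $[0,2]^d$, and have total volume at least $cMs^d$. Given any value $E_0\in[1/2,1]$, we have $v_0\ge1/2$, and under $\pi$ the $\theta_y$ are independent with density at least $\frac12e^{-e^2}$ on $[0,2]$. Restricting (15) to this event proves (14). ∎

**Theorem 2.** *Let $N\ge k$ and $0\le\epsilon\le1/(576k)$.*

*(i) There is a source with finite $\mathcal X$ and $B\le4k^2$ for which*

$$\Delta_{\epsilon,N}\ge c\min\Big\{N^{-k/(k-1)},\frac1{N^2\sqrt\epsilon}\Big\}.$$

*(ii) If $k\ge3$, there is a source with finite $\mathcal X$ for which $\Delta_{\epsilon,N}\ge cN^{-k/(k-2)}$.*

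*Proof.* First let $\epsilon>0$. We choose $\lambda$ so that $I(X;U^*)=\epsilon$.

In the coordinates $(E_y)$, the conditional densities of $X$ given $U^*$ are taken with respect to a fixed law. They are pointwise continuous in $\lambda$ and tend to one as $\lambda\to\infty$. By Scheffé's lemma, the same holds in $L^1$. Since $U^*$ has a fixed finite alphabet, $I(X;U^*)$ is continuous in $\lambda$ and tends to zero.

For distinct $y,y'\in\mathcal Y_0$, the mean of $e^{-E_y}$ is $2^{1/\lambda-1}$ given $U^*=\mathbf e_y$, and $1/2$ given $U^*=\mathbf e_{y'}$. The two conditional laws of $X$ are therefore at total variation distance at least $1/(3\lambda)$. One of them is at distance at least $1/(6\lambda)$ from $P_X$. Both values of $U^*$ have probability at least $1/(2k)$, so Pinsker's inequality gives

$$I(X;U^*)\ge\frac1{36k\lambda^2}.$$

Hence $I(X;U^*)=\epsilon$ for some $\lambda\ge1/(6\sqrt{k\epsilon})\ge4$.

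Let $\delta$ be the right side of (14). By quantizing $\nu_X$ finely, we obtain a finite-valued function $X'$ of $X$ with $\lambda I(X;Y|X')\le\delta/2$. For the source $(X',Y)$, the RV $U^*$ has leakage at most $\epsilon$.

Let $U$ be generated from $(X',Y)$ with at most $N$ symbols and $I(X';U)\le\epsilon$. The Markov chain $X-(X',Y)-U$ gives $I(X;U)\le\epsilon+I(X;Y|X')$. Lemma 7 then yields $H(Y|U)-H(Y|U^*)\ge\delta/2$. Thus $\Delta_{\epsilon,N}(P_{X'Y})\ge\delta/2$.

For (i), let $m$ be the smallest integer with $m^d\ge2N$. Take the full grid, $\mathcal Y_0=\mathcal Y$ and $\zeta=1$. Then $\delta\ge c\min\{\lambda N^{-2},N^{-k/(k-1)}\}$, as required. Moreover $z_v(y)\ge1/(2k)$, so

$$\mathbb E\frac1{\nu_X(y)}=\int\frac{W_\mu(v)^2}{v_yz_v(y)}\,d\pi\le2k\sum_{y'}\int E_{y'}^{-2/\lambda}E_y^{1/\lambda}\,d\pi\le4k^2.$$

Here each integral in the sum is at most $\Gamma(1/2)<2$. By Jensen's inequality, the bound also holds for $X'$.

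For (ii), let $m$ be the smallest integer with $m^{d-1}\ge2dN$. Let $\mathcal G$ be the largest level set of $\sum_yw_y$ in the grid, so that $M\ge m^{d-1}/d\ge2N$. Take $\mathcal Y_0=\{1,2\}$. No point of $\mathcal G$ other than $w$ lies below a corner of the box of $w$, so we may take $\zeta=1/M$. Then $\delta=cs^k\ge cN^{-k/(k-2)}$.

Finally, let $\epsilon=0$, and use the source constructed for a small $\epsilon'>0$. We have $\Delta_{0,N}\ge\Delta_{\epsilon',N}-(h_{\epsilon'}-h_0)$. By Lemma 6, the last term tends to zero with $\epsilon'$, uniformly over sources. ∎

In the next corollary, $\tilde\Theta$ hides constants and powers of $\log N$ that depend only on $k$ and $B_0$.

**Corollary 1.** *Over all sources with $|\mathcal Y|=k$ and finite $\mathcal X$,*

$$\sup_{P_{XY}}\Delta_{0,N}=\tilde\Theta\big(N^{-k/(k-1)}\big).$$

*For fixed $B_0\ge4k^2$, uniformly in $0\le\epsilon\le1/(576k)$,*

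$$\sup_{P_{XY}:\,B\le B_0}\Delta_{\epsilon,N}=\tilde\Theta\Big(\min\Big\{N^{-k/(k-1)},\frac1{N^2\sqrt\epsilon}\Big\}\Big).$$

**Example 1.** The table lists the number of symbols that guarantees utility $h_\epsilon-\delta$ as $\delta\to0$, omitting constants and logarithms. By Corollary 1, the exponents in the last two columns are optimal.

| $k$ | Merging (Lemma 2) | All sources, $\epsilon=0$ | $B\le B_0$, small fixed $\epsilon>0$ |
|---|---|---|---|
| $2$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ |
| $3$ | $\delta^{-1}$ | $\delta^{-2/3}$ | $\delta^{-1/2}$ |
| $11$ | $\delta^{-5}$ | $\delta^{-10/11}$ | $\delta^{-1/2}$ |

*Remark 2.* For $k\ge5$ we have $k/(k-2)<2$, so Theorem 2(ii) shows that the factor $B$ cannot be removed from (10). For $k\ge3$, small fixed $\epsilon>0$ and unrestricted $B$, we have not determined the worst-case exponent. Our bounds place it between $k/(k-1)$ and $\min\{2,k/(k-2)\}$.

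### Special case: $H(Y|X,U)=0$ (functional representations)

We now return to Lemma 1, where $Y$ must be a function of $(X,U)$. Define

$$\epsilon_N=\sup_{P_{XY}}\ \min\{I(X;U):H(Y|X,U)=0,\ |\mathcal U|\le N\}.$$

The upper bound in the next theorem uses geometric weights as in [12], with the greedy rule known for integer partitions [13]. The new part is the converse, which holds even though the weights may depend on the source and the leakage is only an average over $X$.

**Theorem 3.** *Let $\beta=1-1/k$. For every $N\ge k$,*

$$c\,\beta^N\le\epsilon_N\le\beta^{N-k}\log k.$$

*Proof.* For the upper bound, give symbol $i=1,\dots,N-k$ probability $\beta^{i-1}/k$ under every $x$. Assign it to a value $y$ whose still unassigned part of $\nu_x(y)$ is largest. This is possible, since the total unassigned mass is $\beta^{i-1}$. Let the last $k$ symbols disclose $Y$ on the remaining mass. That event is independent of $X$ and has probability $\beta^{N-k}$, so the leakage is at most $\beta^{N-k}\log k$.

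For the lower bound, let $a_0=1$ and $a_{i+1}=a_i/\beta+30a_i^{7/8}$. Since $a_i\ge\beta^{-i}$, we have $a_{i+1}\le\beta^{-1}a_i(1+30\beta^{i/8})$. Hence $a_N\le C\beta^{-N}$.

Put $b=1/(5ka_N)$, and let $\mathcal X$ consist of the positive integers $x$ with $bx^2\le1/k$. Let $P_X(x)$ be proportional to $x^{-3/2}$, so that $P_X(x)\ge x^{-3/2}/3$. Let $\nu_x(y)=bx^2$ for $1\le y\le d$, with the remaining mass on $0$.

Suppose that $Y=f(X,U)$ and $I(X;U)\le b/12$. We show that $U$ has more than $N$ symbols. We have $D(P_{U|X=x}\|P_U)\le bx^{3/2}/4$. Let $S_{x,y}=\{u:f(x,u)=y\}$. Data processing and the inequality $D(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ give

$$\Big|\sqrt{P_U(S_{x,y})/b}-x\Big|\le\tfrac12x^{3/4},\qquad1\le y\le d.\tag{17}$$

Let $bT_i$ be the total mass of the $i$ least likely symbols in the support of $U$. Assume that $i\le N$, that there are at least $i$ symbols, and that $1+T_i\le a_i$. This holds for $i=0$.

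Put $t=\sqrt{T_i/d}$, and let $x$ be the smallest positive integer with $x-\frac12x^{3/4}>t$. Then $x\le2t+1$, and minimality gives

$$x+\tfrac12x^{3/4}\le t+2(2t+1)^{3/4}.$$

Also $x\in\mathcal X$, because $(2t+1)^2\le5(1+T_i)\le5a_N$.

By (17), the $d$ disjoint sets $S_{x,y}$ have total mass greater than $bT_i$. One of them therefore contains a symbol outside the $i$ least likely ones. So an $(i+1)$-th symbol exists, and by (17) again,

$$T_{i+1}-T_i\le\big(t+2(2t+1)^{3/4}\big)^2\le T_i/d+30(1+T_i)^{7/8}.$$

Since $1+1/d=1/\beta$, this gives $1+T_{i+1}\le a_{i+1}$. By induction there are at least $N+1$ symbols. Hence $\epsilon_N\ge b/12\ge c\beta^N$. ∎

Thus, to guarantee leakage at most $\epsilon$ for all sources, the optimal alphabet size of a functional representation is

$$\frac{\log(1/\epsilon)}{\log(k/(k-1))}+O_k(1)\qquad\text{as }\epsilon\to0.$$

Combining Theorems 1 and 3 gives a representation with nearly optimal utility whose alphabet does not depend on $|\mathcal X|$.

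**Corollary 2.** *For every $P_{XY}$, $0\le\epsilon\le\log k$ and $N,n\ge k$, there is a RV $U$ with $|\mathcal U|\le Nn$, $H(Y|X,U)=0$,*

$$I(X;U)\le\epsilon+\beta^{n-k}\log k,\qquad I(Y;U)\ge h_\epsilon-C(\log N)^{4k+1}N^{-k/(k-1)}.$$

*Proof.* Let $\tilde U$ attain $h_{\epsilon,N}$. Apply Theorem 3 with $n$ symbols and private data $(X,\tilde U)$ to obtain $U'$, and let $U=(\tilde U,U')$. Then $I(X;U)\le I(X;\tilde U)+I(X,\tilde U;U')$ and $I(Y;U)\ge I(Y;\tilde U)$. Now use (9). ∎

## IV. Conclusion

It has been shown that nearly optimal mechanisms with access to the private data need an output alphabet whose size does not depend on $|\mathcal X|$. For fixed $k$, the worst-case cost of $N$ symbols under perfect privacy has exponent $k/(k-1)$. Under a moment condition and at small fixed positive leakage the exponent is $2$, and the transition between the two regimes has been determined up to logarithmic factors. For functional representations, the worst-case leakage with $N$ symbols has been determined up to a constant factor. The powers of $\log N$, and the exponent at fixed positive leakage without the moment condition, remain open for $k\ge3$.

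## References

[1] A. Zamani, T. J. Oechtering, and M. Skoglund, "Bounds for privacy-utility trade-off with non-zero leakage," in *Proc. IEEE ISIT*, 2022, pp. 620–625; arXiv:2201.08738.

[2] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, pp. 177–191, 2021.

[3] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, pp. 824–843, 2021.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.

[5] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, pp. 2177–2200, 2024.

[6] A. Zamani, T. J. Oechtering, and M. Skoglund, "New privacy mechanism design with direct access to the private data," arXiv:2309.09033, 2023.

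[7] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[8] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[9] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[10] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1703.04923, 2017.

[11] I. Tal, "On the construction of polar codes for channels with moderate input alphabet sizes," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[12] C. T. Li, "Efficient approximate minimum entropy coupling of multiple probability distributions," *IEEE Trans. Inf. Theory*, vol. 67, no. 8, pp. 5259–5268, 2021.

[13] B. Jones and J. G. Carlsson, "Minimum size generating partitions and their application to demand fulfillment optimization problems," arXiv preprint, 2019.

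[14] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, vol. 10, no. 1, pp. 27–40, 1990.

[15] I. Molchanov, "Convex geometry of max-stable distributions," *Extremes*, vol. 11, pp. 235–259, 2008.

[16] J. L. Bentley, "Multidimensional divide-and-conquer," *Commun. ACM*, vol. 23, no. 4, pp. 214–229, 1980.

[17] C. Aistleitner, D. Bilyk, and A. Nikolov, "Tusnády's problem, the transference principle, and non-uniform QMC sampling," in *Monte Carlo and Quasi-Monte Carlo Methods 2016*, Springer, 2018. The idea of combining a discrepancy bound with small cells, used in the proof of (3), comes from the approximation of zonoids; see J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, pp. 55–73, 1996.
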